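# Poincaré and Log-Sobolev Densities Have Their Own Minimax Wasserstein Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast rates for estimating a smooth density in the Wasserstein distance $W_p$, $p\ge2$, are known when the density is bounded away from zero. The theory of sampling usually assumes a Poincaré or log-Sobolev inequality instead. We determine the minimax rate under either inequality, up to logarithmic factors, for Besov densities of any smoothness $s>0$ on $[0,1]^d$ or $\mathbb R^d$, $d\ge2$. In $W_2$ the rate is $n^{-\frac{s+4}{2(d+s+4)}}$ for $d\le s+4$ and $n^{-\frac{s+2}{2(d+s)}}$ otherwise. It is always polynomially slower than the rate for densities bounded below. We also show that these inequalities improve the exponent in $W_p$ exactly when $d<2p+s$. Without smoothness, the exact $W_2$ rate under a Poincaré inequality is $n^{-1/3}$ in dimension two and $n^{-2/7}$ in dimension three.

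## 1 Introduction

The error of a generative model is often measured in the Wasserstein distance $W_p$. The empirical measure of $n$ points in $[0,1]^d$ has worst-case error $n^{-1/d}+n^{-1/(2p)}$, up to a logarithm (Fournier & Guillin, 2015). Smoothness helps: for $d\ge2$, a density of smoothness $s$ that is bounded below can be estimated at essentially the rate $n^{-(s+1)/(2s+d)}$ (Niles-Weed & Berthet, 2022).

A lower bound excludes every density with tails, including the Gaussian. Analyses of Langevin algorithms and score matching commonly assume *isoperimetry* instead, by which we mean a Poincaré or log-Sobolev inequality (Vempala & Wibisono, 2019; Lee et al., 2022; Koehler et al., 2023). This allows the density to be small, provided that its mass remains well connected. We study the following question.

*How accurately can a smooth density be learned in $W_p$ under isoperimetry? In particular, does isoperimetry restore the rate that holds for densities bounded below?*

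**On the role of the lower bound.** Niles-Weed & Berthet (2022) proved that, without a lower bound, no estimator beats $n^{-(1+s/p)/(d+s)}+n^{-1/(2p)}$ on a Besov ball. For $p\ge2$ they nearly matched this rate, but only on Hölder balls with $s<1$. Their hard instances force mass across gaps in the support, which isoperimetry forbids.

**Analyses under isoperimetry.** A Poincaré inequality bounds $W_2^2$ by the $\chi^2$ divergence (Liu, 2020). A log-Sobolev inequality bounds it by the Kullback–Leibler divergence (Otto & Villani, 2000). Both reductions lose the fact that errors at fine scales are cheap to transport. On the line, Bobkov & Ledoux (2019) give a detailed theory based on quantile functions. For $d\ge2$, the only minimax lower bound we know is inherited from densities bounded above and below.

To our knowledge, the question has remained open even for $p=2$ without smoothness.

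### 1.1 Our contributions

Let $d\ge2$, $2\le p<\infty$ and $s>0$, and define

$$
a_*=\min\Big\{\frac{p+s}{d+s},\ \frac{p+s+2}{d+s+4},\ 1\Big\},\qquad 
a_0=\min\Big\{\frac{p+s}{d+s},\ \frac12\Big\}.
$$

The three terms of $a_*$ are the smallest when $d\ge2p+s$, when $p-2\le d\le2p+s$, and when $d\le p-2$, respectively.

- **(i)** Under either the Poincaré or the log-Sobolev inequality, the minimax rate on a ball of $B^s_{r,q}$ is $n^{-a_*/p}$ up to logarithms (Theorems 5.1 and 5.3). This holds for all $1\le r,q\le\infty$, on the cube and on $\mathbb R^d$. One estimator attains it for all $p\ge2$.
- **(ii)** Without isoperimetry, the rate on the cube is $n^{-a_0/p}$ up to logarithms (Theorem 5.4). This covers the same Besov balls, including those that contain unbounded or discontinuous densities. Hence isoperimetry helps exactly when $d<2p+s$.
- **(iii)** Under a Poincaré inequality alone, the minimax $W_2$ rate on the cube is exactly $n^{-2/(d+4)}$ for $d\in\{2,3\}$. The empirical measure attains it (Theorem 6.1).

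For example, take $p=s=2$ and $d=4$. The rate is $n^{-1/4}$ under smoothness alone, $n^{-3/10}$ under isoperimetry, and $n^{-3/8}$ for Hölder densities bounded below.

### 1.2 Other related works

Dyadic bounds on transport costs are classical (Dereich et al., 2013). Oko et al. (2023) give each dyadic scale its own approximant, of a size suited to that scale, and weight its error by the distance that mass travels. We use this accounting in a dual form. Comparisons of $W_p$ with negative Sobolev norms appear in Peyre (2018) and Divol (2022). For diffusion models without a density lower bound, Zhang et al. (2024) obtain rates in total variation. Chakraborty et al. (2026) obtain $W_p$ rates of the order of the empirical measure.

Our estimator is a minimum distance estimator (Yatracos, 1985), analyzed through piecewise polynomials as in Chan et al. (2014). Lemma 3.2 is a variant, with control of the Jacobian, of the parametrization of Yomdin (1987) and Gromov (1987). We also use Lipschitz truncation (Acerbi & Fusco, 1988). The lower bound borrows two devices from homogenization: extension across holes (Cioranescu & Saint Jean Paulin, 1979) and the double-porosity scaling (Arbogast et al., 1990).

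## 2 Preliminaries

**Notation.** We identify a density $f$ with its measure and write $f(S)=\int_Sf$. The empirical measure of $n$ independent draws from $f$ is $\mu_n$, and $n$ is sufficiently large throughout. We write $A\lesssim B$ for $A\le CB$, and $A\lessapprox B$ for $A\le C(\log n)^CB$. Here $C$ depends only on the fixed parameters $d,p,s,r,q,L,\kappa$.

Let $\mathcal Q_j$ be the partition of $[0,1]^d$ into cubes of side $\rho_j=2^{-j}$. Let $J$ be the least integer with $\rho_J^{d+s}\le1/n$, and put $v_j=\rho_j^{-d}/n$. Then

$$
1/n\le v_j\lesssim\rho_j^s\quad(0\le j\le J),\qquad v_J\asymp\rho_J^s\asymp n^{-s/(d+s)}. \tag{1}
$$

**Wasserstein distance.** $W_p^p(\mu,\nu)$ is the minimum of $\mathbb E|X-Y|^p$ over couplings of $\mu$ and $\nu$. We use the following standard consequence of Kantorovich duality, proved in Appendix A.1.

**Lemma 2.1.** *Let $w,g$ be densities on $[0,1]^d$ and $W=W_p(w,g)$. There are a Lipschitz function $\varphi$ and a Borel function $D\ge0$ such that*

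$$
W^p\le\int\varphi\,(w-g),\qquad \int D^pw\le W^p,
$$

$$
\varphi(x')-\varphi(x)\le p|x-x'|\,\big(D(x)+|x-x'|\big)^{p-1}\quad\text{for all }x,x'. \tag{2}
$$

*In particular, $|\nabla\varphi|\le pD^{p-1}$ almost everywhere.*

**Isoperimetry.** A density $f$ satisfies $\mathrm{PI}(\kappa)$, respectively $\mathrm{LSI}(\kappa)$, if every Lipschitz $F$ satisfies

$$
\operatorname{Var}_fF\le\kappa\int|\nabla F|^2f,\qquad\text{respectively}\qquad \operatorname{Ent}_f(F^2)\le2\kappa\int|\nabla F|^2f .
$$

Here $\operatorname{Ent}_f(G)=\mathbb E_f[G\log G]-\mathbb E_fG\log\mathbb E_fG$. We use the following facts from Bakry et al. (2014, Chapters 4 and 5).

- $\mathrm{LSI}(\kappa)$ implies $\mathrm{PI}(\kappa)$, and $\mathrm{PI}(\kappa)$ implies exponential tails about the mean.
- LSI holds for strongly log-concave densities and for the uniform density on an interval. It passes to products.
- Rothaus' lemma: $\operatorname{Ent}_f((F+c)^2)\le\operatorname{Ent}_f(F^2)+2\mathbb E_fF^2$ for every constant $c$.

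**Besov spaces.** Let $k=\lfloor s\rfloor+1$, and let $\omega_k(f,t)_r$ be the $k$-th modulus of smoothness in $L^r(\Omega)$. The Besov norm is

$$
\|f\|_{B^s_{r,q}(\Omega)}=\|f\|_r+\|t^{-s}\omega_k(f,t)_r\|_{L^q(dt/t)}.
$$

On the cube, Whitney's theorem gives a function $f_j$ that is a polynomial of degree at most $dk$ on each $Q\in\mathcal Q_j$ and satisfies $\|f-f_j\|_1\lesssim\omega_k(f,\rho_j)_1$ (DeVore & Popov, 1988).

**Semialgebraic sets.** A set has *complexity at most $b$* if it is a Boolean combination of at most $b$ polynomial inequalities of degree at most $b$. The complexity of a map is that of its graph. The class $\mathcal S_b$ of such subsets of $\mathbb R^d$ has finite VC dimension.

By quantifier elimination, bounded complexity is preserved by images, interiors, compositions, inverses and derivatives. Cylindrical decomposition splits a set of bounded complexity into boundedly many cells of bounded complexity. Semialgebraic sets have null boundaries, and semialgebraic functions on open sets are $C^1$ off a closed null set. See Bochnak et al. (1998) and Basu et al. (2006).

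### 2.1 Assumptions

Fix $d\ge2$, $p\in[2,\infty)$, $s>0$ and $r,q\in[1,\infty]$. The domain $\Omega$ is $[0,1]^d$ or $\mathbb R^d$.

**Assumption 2.2.** The density $f$ on $\Omega$ satisfies $\|f\|_{B^s_{r,q}(\Omega)}\le L$. If $\Omega=\mathbb R^d$, its mean has norm at most $L$.

Let $\mathcal B$ be the class of these densities. Let $\mathcal B_{\rm LSI}\subset\mathcal B_{\rm PI}$ be the subclasses that satisfy $\mathrm{LSI}(\kappa)$ and $\mathrm{PI}(\kappa)$.

The upper bounds use only two properties of a density $f$ on the cube.

- **(S)** For each $j\le J$ there is a piecewise polynomial $f_j$ on $\mathcal Q_j$, of degree at most $dk$, with $\|f-f_j\|_1\lessapprox\rho_j^s$.
- **(P)** Every Lipschitz $F$ satisfies $\operatorname{Var}_fF\lesssim\int|\nabla F|^2f+n^{-1}\operatorname{Lip}(F)^2$.

On the cube, Assumption 2.2 implies (S), and $\mathrm{PI}(\kappa)$ implies (P). The slack in both properties lets us treat $\mathbb R^d$ by truncation.

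## 3 Approximation of the Kantorovich potential

We first approximate the potential at each scale $\rho$ by a step function with about $\rho^{-d}$ pieces.

**Theorem 3.1.** *Let $w$ satisfy (S), and let $g,W,\varphi,D$ be as in Lemma 2.1. For $0\le j\le J$, put $\rho=\rho_j$ and $X_j=W^p/\rho^p$. There is a partition $\mathcal A_j$ of the cube, up to a null set, that cuts each $Q\in\mathcal Q_j$ into $O(\log^dn)$ sets of complexity at most $b_0=b_0(d,s)$. The partition $\mathcal A_0$ is trivial. There is also a function $\varphi_j$, constant on each member of $\mathcal A_j$, with*

$$
|\varphi-\varphi_j|\lesssim\rho D^{p-1}\quad\text{a.e. on }\{D>\rho\}, \tag{3}
$$

$$
\int_{\{D\le\rho\}}(\varphi-\varphi_j)^2w\lessapprox\rho^{2p}(X_j+\rho^s). \tag{4}
$$

*If $w$ satisfies (P), then in addition*

$$
\int_{\{D\le\rho\}}(\varphi-\varphi_j)^2w\lesssim\rho^{2p-2}(X_j+1/n). \tag{5}
$$

The proof is in Appendix A.3.

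### 3.1 Proof overview

By (2), $\varphi$ oscillates by $O(\rho^p)$ on $Q\cap\{D\le\rho\}$. The left side of (4) is therefore always $O(\rho^{2p})$. Smoothness and isoperimetry improve this bound in different ways.

**Approximation via semialgebraic charts.** A smooth density can vanish on a hypersurface that cuts through $Q$, so it need not satisfy a Poincaré inequality on $Q$. A polynomial weight does satisfy one after $Q$ is cut into a few pieces.

**Lemma 3.2.** *For all integers $d,b\ge1$ there are $C,b'$ with the following property. Let $h:(0,1)^d\to[0,1]$ have complexity at most $b$, and let $0<\eta<1/2$. Up to a null set, $(0,1)^d$ is a disjoint union of at most $C\log^d(1/\eta)$ sets of complexity at most $b'$, each labelled regular or residual, such that:*

1. *The integral of $h$ over all residual sets is at most $C\eta$.*
2. *Each regular set is the image of $(0,1)^d$ under a $C^1$ diffeomorphism $\psi$ of complexity at most $b'$. It satisfies $\|\nabla\psi\|\le C$ and $a\le(h\circ\psi)|\det\nabla\psi|\le2^da$ for some $a>0$.*

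Each chart transfers the Poincaré inequality of the cube to a regular set. Replacing $w$ by a piecewise polynomial costs the term $\rho^s$ in (4).

**Using isoperimetry by folding.** Applying (P) directly to $\varphi$ would involve $\int D^{2p-2}w$, which can be too large when $p>2$. We instead wrap the values of $\varphi$ around a circle of radius about $\rho^p$. This preserves its oscillation inside each cube. It also makes the function globally $O(\rho^{p-1})$-Lipschitz on $\{D\le\rho\}$. Applying (P) to a Lipschitz extension gives (5).

## 4 Generalization of the estimator

Let $b=\max\{2b_0,\,dk,\,2d+1\}$ and $\tau=C_0\log n/n$, with $C_0=C_0(d,b)$ sufficiently large. Define

$$
\Delta(\mu,\nu)=\sup_{S\in\mathcal S_b}\Big|\sqrt{\mu(S)}-\sqrt{\nu(S)}\Big| .
$$

Given a class $\mathcal F$ of densities, fix an $L^1$-dense sequence $g_1,g_2,\dots$ in $\mathcal F$. The estimator $\hat f$ is the first $g_i$ with $\Delta(g_i,\mu_n)\le2\sqrt\tau$, or $g_1$ if there is none. It does not depend on $p$.

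**Lemma 4.1.** *If $f\in\mathcal F$, then $\Delta(f,\hat f)\le3\sqrt\tau$ with probability at least $1-2n^{-2}$.*

The rest of the upper bound is deterministic. For densities $f,g$ on the cube, write

$$
e=f-g,\qquad w=(f+g)/2,\qquad u=e/w\in[-2,2],
$$

with $0/0=0$. If $|\sqrt{f(S)}-\sqrt{g(S)}|\lesssim\sqrt\tau$ for all $S\in\mathcal S_b$ contained in the cube, then

$$
e(S)^2\lesssim\tau\,w(S)\quad\text{for all such }S. \tag{6}
$$

**Lemma 4.2.** *If $f,g$ satisfy (S) and (6), then $\int u^2w\lessapprox v_J$. If both also satisfy (P), then so does $w$.*

Both lemmas are proved in Appendix B.

## 5 Estimation error analysis

### 5.1 Estimation rates under isoperimetry

**Theorem 5.1.** *Let $\Omega$ be $[0,1]^d$ or $\mathbb R^d$. The estimator with $\mathcal F=\mathcal B_{\rm PI}$ satisfies*

$$
\sup_{f\in\mathcal B_{\rm PI}}\mathbb E\,W_p^p(\hat f,f)\lessapprox n^{-a_*}.
$$

To prove this, we telescope the potential through $\varphi_0,\dots,\varphi_J$. Each increment is a step function, so (6) controls its integral against $f-g$. The outcome is the following bound.

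**Lemma 5.2.** *Let $f,g$ be densities on the cube that satisfy (S) and (6). Then*

$$
W_p^p(f,g)\lessapprox\max_{0\le j\le J}\ \rho_j^{\,p+(s-d)/2}n^{-1/2}. \tag{7}
$$

*If both also satisfy (P), then*

$$
W_p^p(f,g)\lessapprox\max_{0\le j\le J}\ \min\Big\{\rho_j^{\,p+(s-d)/2}n^{-1/2},\ \rho_j^{\,p-d-2}n^{-1}\Big\}. \tag{8}
$$

The two terms in (8) cross at $\rho=n^{-1/(d+s+4)}$, which gives the middle exponent in $a_*$. The proofs are in Appendix C.

The rate cannot be improved, even under the stronger inequality.

**Theorem 5.3.** *Let $\Omega$ be $[0,1]^d$ or $\mathbb R^d$, and let $L,\kappa$ be sufficiently large constants. Then*

$$
\inf_{\hat\mu}\sup_{f\in\mathcal B_{\rm LSI}}\mathbb E\,W_p(\hat\mu,f)\gtrapprox n^{-a_*/p},
$$

*where the infimum is over all probability-measure-valued estimators.*

By Jensen's inequality, Theorems 5.1 and 5.3 identify the minimax exponent for both $\mathcal B_{\rm PI}$ and $\mathcal B_{\rm LSI}$.

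**Islands in a connected background.** We describe the construction for the middle exponent, ignoring logarithms. In a region where the density is about $H^s$, place $H^{-d}$ islands of diameter about $H$. Surround each by a moat where the density is smaller by a factor $H^2$. Since $d\ge2$, the background stays connected, and this factor is just compatible with a bounded log-Sobolev constant.

When $H\approx n^{-1/(d+s+4)}$, the uncertainty in the mass of an island exceeds the whole mass of its moat. The excess must travel a distance of order $H$, at total cost $H^{p+s+2}$. Appendix D gives the proof.

### 5.2 Estimation rates without isoperimetry

**Theorem 5.4.** *Let $\Omega=[0,1]^d$. The estimator with $\mathcal F=\mathcal B$ satisfies*

$$
\sup_{f\in\mathcal B}\mathbb E\,W_p^p(\hat f,f)\lessapprox n^{-a_0}.
$$

For large $L$, Theorem 5 of Niles-Weed & Berthet (2022) states that $\inf_{\hat\mu}\sup_{f\in\mathcal B}\mathbb E\,W_p(\hat\mu,f)\gtrsim n^{-a_0/p}$. Their exponent is therefore sharp for all $s>0$, $r,q\ge1$ and $p\ge2$. Finally, $a_*>a_0$ holds exactly when $d<2p+s$.

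## 6 Error analysis without smoothness

The middle exponent persists when no smoothness is assumed. Let $\mathcal P_\kappa$ be the class of all densities on $[0,1]^d$ that satisfy $\mathrm{PI}(\kappa)$.

**Theorem 6.1.** *For $d\in\{2,3\}$ and $\kappa$ a sufficiently large constant,*

$$
\inf_{\hat\mu}\sup_{f\in\mathcal P_\kappa}\mathbb E\,W_2(\hat\mu,f)\ \asymp\ \sup_{f\in\mathcal P_\kappa}\mathbb E\,W_2(\mu_n,f)\ \asymp\ n^{-2/(d+4)}.
$$

This rate lies strictly between the unrestricted rate $n^{-1/4}$ and the rate of the empirical measure of a uniform sample. The proof is in Appendix E.

## 7 Conclusion

We determined the minimax exponent for learning Besov densities in $W_p$ under Poincaré and log-Sobolev inequalities, for all $p\ge2$ and $d\ge2$. The two inequalities give the same exponent. They remove the $n^{-1/(2p)}$ barrier, but they still allow many small, weakly attached clusters. Consequently no learning method, generative models included, attains the rate for densities bounded below on these classes.

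Our bounds match only up to logarithms, except in Theorem 6.1. The estimator uses the parameters of the class, and we make no claim about its computational cost. The range $1<p<2$ is not covered.

## A Approximation of the Kantorovich potential

### A.1 Proof of Lemma 2.1

Kantorovich duality gives a continuous function $\varphi^c$ such that

$$
\varphi(x)=\min_{y\in[0,1]^d}\{|x-y|^p-\varphi^c(y)\}\quad\text{satisfies}\quad W^p=\int\varphi w+\int\varphi^cg .
$$

Taking $y=x$ shows that $\varphi^c\le-\varphi$, which proves the first claim.

Let $D(x)$ be the distance from $x$ to the nearest minimizer. This function is lower semicontinuous. An optimal coupling is concentrated on pairs $(x,y)$ in which $y$ is a minimizer for $x$, so $\int D^pw\le W^p$.

With $y$ the nearest minimizer for $x$, we have $\varphi(x')-\varphi(x)\le|x'-y|^p-|x-y|^p$. This gives (2). ∎

### A.2 Proof of Lemma 3.2

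We use induction on $d$. Constants in this proof depend only on $d$ and $b$.

Let $m=\lceil\log_2(1/\eta)\rceil$ and label $\{h\le2^{-m}\}$ residual. Split the rest into the bands

$$
S_l=\{2^{-l-1}<h\le2^{-l}\},\qquad 0\le l<m.
$$

Each band has bounded complexity. If $d=1$, it consists of $O(1)$ intervals and points, and affine charts suffice.

Let $d\ge2$. By cylindrical decomposition, $S_l$ is, up to a null set, a disjoint union of $O(1)$ sets

$$
\{(y,t):y\in U,\ \alpha(y)<t<\beta(y)\}. \tag{9}
$$

Here $U\subset(0,1)^{d-1}$ is open, and $0\le\alpha<\beta\le1$ are $C^1$ functions of bounded complexity.

**Step 1: bounding the derivatives.** Put $\Gamma(y)=(y,\alpha(y),\beta(y))\in[0,1]^{d+1}$. For a set $I$ of $d-1$ coordinates, let $\Gamma_I$ be the corresponding projection of $\Gamma$. Split $U$ according to the first $I$ that maximizes $|\det\nabla\Gamma_I|$, and pass to interiors. The maximum is at least one, because the first $d-1$ coordinates give the identity map.

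On each part, $\Gamma_I$ is a local diffeomorphism. Its fibres are discrete sets of bounded complexity, so they have $O(1)$ points. Split again according to the lexicographic rank of a point in its fibre, and pass to interiors.

We obtain $O(1)$ disjoint open sets $U'$ that cover $U$ up to a null set. On each, $\Gamma_I$ is a diffeomorphism onto an open set $V\subset(0,1)^{d-1}$. Let $T:V\to U'$ be its inverse. By Cramer's rule and the maximality of the minor, all entries of $\nabla(\Gamma\circ T)$ have absolute value at most one. Also $|\det\nabla T|\le1$.

**Step 2: controlling the Jacobian.** Apply the induction hypothesis, with the same $\eta$, to

$$
h'=\mathbf 1_V\cdot\big((\beta-\alpha)\circ T\big)\,|\det\nabla T|\in[0,1].
$$

For each resulting set $A'$, let $A$ be the part of (9) lying above $T(A'\cap V)$. Give $A$ the label of $A'$. By a change of variables, the volume of $A$ is $\int_{A'}h'$. The residual sets in $S_l$ therefore carry $h$-mass $O(2^{-l}\eta)$. Summing over $l$ proves property 1.

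Suppose that $A'$ is regular with chart $\psi'$. Then $h'>0$ on $A'$, so $A'\subset V$. Define

$$
\psi(z,t)=\big(y,\ \alpha(y)+t(\beta(y)-\alpha(y))\big),\qquad y=T(\psi'(z)).
$$

This is a diffeomorphism onto $A$, and its derivative is bounded by Step 1. Moreover,

$$
|\det\nabla\psi|=(h'\circ\psi')\,|\det\nabla\psi'|,
$$

which varies by a factor of at most $2^{d-1}$. Since $h$ varies by a factor of at most two on $S_l$, property 2 follows.

There are $O(m\log^{d-1}(1/\eta))$ sets in total. Each is obtained by boundedly many semialgebraic operations, so its complexity is bounded independently of $\eta$. ∎

### A.3 Proof of Theorem 3.1

**The partition.** Let $j\ge1$, and let $w_j$ be given by (S). On each $Q\in\mathcal Q_j$, rescale and apply Lemma 3.2 with $\eta=1/n$ to $h=w_j^+/\sup_Q|w_j|$. This defines $\mathcal A_j$.

Equivalence of norms on polynomials gives $|Q|\sup_Q|w_j|\lesssim\int_Q|w_j|$. By (1), the union $R$ of all residual sets therefore satisfies

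$$
w(R)\lesssim\|w-w_j\|_1+n^{-1}\|w_j\|_1\lessapprox\rho^s. \tag{10}
$$

Let $A$ be regular with rescaled chart $\psi$, and let $F$ be Lipschitz. Apply the Poincaré inequality on $(0,1)^d$ to $F\circ\psi$ and change variables. This gives

$$
\int_A(F-c)^2w_j^+\lesssim\rho^2\int_A|\nabla F|^2w_j^+,\qquad c=\int_{(0,1)^d}F\circ\psi. \tag{11}
$$

**The step function and (3).** Put $E=\{D\le\rho\}$ and let $A\in\mathcal A_j$. If $w(A\cap E)>0$, define $\varphi_j$ on $A$ as the $w$-mean of $\varphi$ over $A\cap E$. Otherwise define it as $\varphi(x_A)$, where $x_A\in A$ satisfies $D(x_A)\le\inf_AD+\rho$.

Fix $x\in A\setminus E$. In both cases, $\varphi_j(x)$ is an average of values $\varphi(x')$ with $|x-x'|\le\sqrt d\,\rho$ and $D(x')\le2D(x)$. Applying (2) in both directions proves (3).

By construction, $\varphi_j$ minimizes $\int_E(\varphi-\cdot)^2w$ among functions constant on the members of $\mathcal A_j$. To prove (4) and (5), it suffices to exhibit one such function for each bound. We will use

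$$
\int\min(D,\rho)^{2p-2}w\le\rho^{p-2}\int D^pw\le\rho^{2p-2}X_j, \tag{12}
$$

which holds because $p\ge2$.

**Proof of (4).** Cubes that do not meet $E$ contribute nothing. On any other cube $Q$, (2) shows that $\varphi$ is $O(\rho^{p-1})$-Lipschitz on $E\cap Q$. This already proves (4) for $j=0$.

For $j\ge1$, extend $\varphi|_{E\cap Q}$ to a function $F$ on $Q$ with the same Lipschitz constant. Two Lipschitz functions have equal gradients almost everywhere on the set where they agree. Hence

$$
|\nabla F|\lesssim\min(D,\rho)^{p-1}\ \text{ a.e. on }Q,\qquad \operatorname{osc}_QF\lesssim\rho^p .
$$

For a regular $A\subset Q$, replace $w_j^+$ by $w$ on both sides of (11). Since $|w-w_j^+|\le|w-w_j|$, we get

$$
\int_{A\cap E}(\varphi-c)^2w\lesssim\rho^2\int_A\min(D,\rho)^{2p-2}w+\rho^{2p}\int_A|w-w_j| .
$$

A residual $A$ contributes $O(\rho^{2p}w(A))$. Summing over $A$ and using (S), (10) and (12) proves (4).

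**Proof of (5).** Choose a constant $K\ge1$ such that $\operatorname{osc}_{E\cap Q}\varphi\le K\rho^p$ for every $Q$. Define

$$
\Theta(t)=K\rho^p\exp\big(\mathrm it/(K\rho^p)\big)\in\mathbb C .
$$

The map $\Theta$ is 1-Lipschitz. It also satisfies $|\Theta(t)-\Theta(t')|\ge|t-t'|/2$ whenever $|t-t'|\le K\rho^p$.

The function $\Theta\circ\varphi$ is $O(\rho^{p-1})$-Lipschitz on all of $E$. For pairs of points within distance $\rho$, this follows from (2). For other pairs, it follows from $|\Theta|=K\rho^p$.

Extend its real and imaginary parts from $E$ to the cube with the same Lipschitz constants, and call the result $F$. As above, $|\nabla F|\lesssim\min(D,\rho)^{p-1}$ almost everywhere. With $z=\int Fw$, (P) and (12) give

$$
\int|F-z|^2w\lesssim\rho^{2p-2}(X_j+1/n).
$$

For each $Q$ that meets $E$, let $t_Q$ minimize $|\Theta(t)-z|$ over the smallest closed interval containing $\varphi(E\cap Q)$. For $x\in E\cap Q$,

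$$
|\varphi(x)-t_Q|\le2|\Theta(\varphi(x))-\Theta(t_Q)|\le4|F(x)-z| .
$$

Since $\mathcal A_j$ refines $\mathcal Q_j$, this proves (5). ∎

## B Generalization of the estimator

**Proof of Lemma 4.1.** Let $N$ be the shatter coefficient of $\mathcal S_b$ on $2n$ points, so that $\log N\lesssim\log n$. We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). With probability at least $1-2\delta$, every $S\in\mathcal S_b$ satisfies

$$
|f(S)-\mu_n(S)|\le2\sqrt{\max\{f(S),\mu_n(S)\}\,\log(4N/\delta)/n}.
$$

For $\delta=n^{-2}$, this gives $\Delta(f,\mu_n)\le\sqrt\tau$. On this event, every $g_i$ with $\|g_i-f\|_1\le\tau$ passes the test. Thus $\hat f$ passes it too, and the triangle inequality finishes the proof. ∎

**Proof of Lemma 4.2.** Put $e_J=f_J-g_J$ and $w_J=(f_J+g_J)/2$. For $t\in(0,2]$ and $Q\in\mathcal Q_J$, the set $S_Q=\{x\in Q:e_J>tw_J\}$ belongs to $\mathcal S_b$. We have

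$$
\int(e-tw)_+\le\sum_Q\big[e(S_Q)-tw(S_Q)\big]+2\|(e-tw)-(e_J-tw_J)\|_1 .
$$

By (6), each summand is at most $C\sqrt{\tau w(S_Q)}-tw(S_Q)\lesssim\tau/t$. By (S) and (1), the last term is $\lessapprox v_J$. The same argument applies to $-e$, so

$$
\int(|e|-tw)_+\lessapprox v_J/t .
$$

For $t\le1/n$ we use the trivial bound $2$ instead. Then

$$
\int u^2w=2\int_0^2\!\int(|e|-tw)_+\,dx\,dt\lessapprox v_J .
$$

In particular, $\int u^2w\le2$ for large $n$. By Cauchy–Schwarz, $(\int Fe)^2\le\operatorname{Var}_wF\int u^2w\le2\operatorname{Var}_wF$. Substitute this into the identity

$$
\operatorname{Var}_wF=\tfrac12(\operatorname{Var}_fF+\operatorname{Var}_gF)+\tfrac14\Big(\int Fe\Big)^2 .
$$

We obtain $\operatorname{Var}_wF\le\operatorname{Var}_fF+\operatorname{Var}_gF$, so $w$ inherits (P). ∎

## C Estimation error analysis

### C.1 Proof of Lemma 5.2

By symmetry and the triangle inequality, it suffices to bound $W=W_p(w,g)$. The density $w$ satisfies (S), so Theorem 3.1 applies. Since $\varphi_0$ is constant and $w-g=e/2$,

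$$
2W^p\le\int\varphi e=\sum_{j<J}\int(\varphi_{j+1}-\varphi_j)e+\int(\varphi-\varphi_J)uw .
$$

The common refinement of $\mathcal A_j$ and $\mathcal A_{j+1}$ has $\lessapprox\rho_j^{-d}$ members, all in $\mathcal S_b$. Define $u_j=e(B)/w(B)$ on each member $B$. Then $|u_j|\le2$, and (6) gives

$$
\int u_j^2w=\sum_B\frac{e(B)^2}{w(B)}\lessapprox v_j .
$$

Since $\varphi_{j+1}-\varphi_j$ is constant on each $B$,

$$
\int(\varphi_{j+1}-\varphi_j)e=\int(\varphi_{j+1}-\varphi_j)u_jw\le\int\big(|\varphi-\varphi_j|+|\varphi-\varphi_{j+1}|\big)|u_j|w .
$$

Thus $2W^p$ is at most a sum of $2J+1\lesssim\log n$ terms. Take the largest, using Lemma 4.2 if it is the last one. We find an index $j\le J$ and a function $U$ with

$$
|U|\le2,\qquad\int U^2w\lessapprox v_j,\qquad W^p\lessapprox\int|\varphi-\varphi_j|\,|U|\,w .
$$

Write $\rho,v,X$ for $\rho_j,v_j,X_j$, and put $Y=\rho^{-2p}\int_{\{D\le\rho\}}(\varphi-\varphi_j)^2w$. On $\{D>\rho\}$, use (3), Hölder's inequality and $|U|^p\lesssim U^2$. On the complement, use Cauchy–Schwarz. Dividing by $\rho^p$ gives

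$$
X\lessapprox X^{1-1/p}v^{1/p}+\sqrt{vY}.
$$

Hence either $X\lessapprox v$ or $X^2\lessapprox vY$.

By (4), $Y\lessapprox X+\rho^s$. In both cases, (1) then yields

$$
X\lessapprox v+\sqrt{v\rho^s}\lesssim\sqrt{v\rho^s}.
$$

Multiplying by $\rho^p$ proves (7).

If $f$ and $g$ satisfy (P), then so does $w$, by Lemma 4.2. Now (5) and (1) give $Y\lesssim\rho^{-2}(X+v)$. In both cases this yields $X\lessapprox v/\rho^2$. The two bounds on $X$ hold for the same $j$, which proves (8). ∎

### C.2 Proof of Theorems 5.1 and 5.4

In each class under consideration, the $p$-th moments are uniformly bounded. The exceptional event in Lemma 4.1 therefore contributes $O(n^{-2})$. We work on its complement and put $g=\hat f$.

**The cube.** The right side of (7) is largest at $j=0$ or $j=J$. This gives $n^{-1/2}+n^{-(p+s)/(d+s)}$ and proves Theorem 5.4. For (8) there are three cases.

- If $d\ge2p+s$, the first term is nonincreasing in $\rho$. It is at most its value at $\rho_J$, which is of order $n^{-(p+s)/(d+s)}$.
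- If $d\le p-2$, the second term is at most $1/n$.
- Otherwise the first term increases in $\rho$ and the second decreases. They meet at $\rho=n^{-1/(d+s+4)}$, where both equal $n^{-(p+s+2)/(d+s+4)}$.

In every case the bound is $\lessapprox n^{-a_*}$.

**The whole space.** By the exponential tails, there is $R\asymp\log n$ such that $K=[-R,R]^d$ satisfies

$$
\int_{K^c}(1+|x|)^p(f+g)\le n^{-2}.
$$

Conditioning on $K$ moves each of $f$ and $g$ by $O(n^{-2})$ in $W_p^p$. Let $f',g'$ be the conditioned densities, rescaled to $[0,1]^d$. We check the hypotheses of Lemma 5.2.

- Affine maps preserve complexity, and conditioning changes the square root of the mass of a subset of $K$ by $O(n^{-2})$. So (6) holds.
- Hölder's inequality on $K$ gives $\omega_k(f',t)_1\lesssim R^{d+s}t^s$, and likewise for $g'$. So (S) holds.
- Transfer a Lipschitz $F$ from the cube to $K$, and extend it to $\mathbb R^d$ through the nearest-point projection onto $K$. Then $\mathrm{PI}(\kappa)$ gives $\operatorname{Var}_{f'}F\le\kappa\int|\nabla F|^2f'+2\kappa n^{-2}\operatorname{Lip}(F)^2$, and likewise for $g'$. So (P) holds.

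Thus $W_p^p(f',g')\lessapprox n^{-a_*}$. Undoing the rescaling costs a factor $(2R)^p\lessapprox1$. ∎

## D Lower bounds

### D.1 The family of densities

Fix a base density $f_*$ on $\Omega$ that satisfies a log-Sobolev inequality. Suppose that $\lambda\le f_*\le2\lambda$ on a cube $K\subset\Omega$ of side $\ell\le1$, where $\lambda\le1$. Choose $H$ so that $\ell/H$ is an even integer. Cut $K$ into $M=(\ell/H)^d$ cells of side $H$, with centres $z_i$.

Fix smooth functions $\zeta,\xi:\mathbb R^d\to[0,1]$ as follows. The function $\zeta$ equals one on $\{|y|\le1/8\}$ and vanishes outside $\{|y|<1/4\}$. The function $\xi$ vanishes outside $\{|y|<1/16\}$ and has integral $c_0>0$. Put

$$
\zeta_i(x)=\zeta\Big(\frac{x-z_i}H\Big),\qquad \xi_i(x)=\xi\Big(\frac{x-z_i}H\Big),\qquad\varepsilon=c_0/8 .
$$

Let $\theta\in(0,1]$. For $\sigma\in\{\pm\frac12\}^M$ with $\sigma_{2i}=-\sigma_{2i-1}$, define

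$$
f_\sigma=\frac1Z\Big[f_*\Big(1-(1-\varepsilon\theta)\sum_i\zeta_i\Big)+\lambda\sum_i(1+\theta\sigma_i)\xi_i\Big].
$$

The normalizing constant $Z$ does not depend on $\sigma$.

Call the balls $\{|x-z_i|<H/4\}$ *holes*. They fill at most a quarter of $K$, and $\lambda\ell^d\le1$. It follows that $1/2\le Z\le5/2$ and

$$
\theta f_*\lesssim f_\sigma\lesssim f_*\ \text{ everywhere},\qquad f_\sigma\asymp f_*\ \text{ outside the holes}. \tag{13}
$$

**Lemma D.1.** *If $n\theta^2\lambda H^d\le1$, then*

$$
\inf_{\hat\mu}\max_\sigma\mathbb E\,W_p(\hat\mu,f_\sigma)\gtrsim(\ell^dH^p\theta\lambda)^{1/p}.
$$

*Proof.* Let $B_i\subset B_i'\subset B_i''$ be the balls about $z_i$ of radii $H/16$, $3H/32$ and $H/8$. The mass $f_\sigma(B_i)$ depends only on $\sigma_i$, and its two values differ by $\delta=c_0\theta\lambda H^d/Z$. The moat satisfies

$$
f_\sigma(B_i''\setminus B_i)\le2\varepsilon\theta\lambda H^d/Z=\delta/4 .
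$$

Let $(X,Y)$ be an optimal coupling of $f_\sigma$ and a realization of $\hat\mu$. Let $m_i$ be the probability that $|X-Y|\ge H/32$ and that $X$ or $Y$ lies in $B_i'$. Then

$$
f_\sigma(B_i)-m_i\le\hat\mu(B_i')\le f_\sigma(B_i'')+m_i,\qquad \sum_im_i\le2(32/H)^pW_p^p(\hat\mu,f_\sigma).
$$

Let $\hat\sigma_i$ be the value of $\sigma_i$ for which $f_\sigma(B_i)$ is closest to $\hat\mu(B_i')$. If $\hat\sigma_i\ne\sigma_i$, then $|\hat\mu(B_i')-f_\sigma(B_i)|\ge\delta/2$, and hence $m_i\ge\delta/4$. With $N$ the number of such errors, we obtain $W_p^p\gtrsim H^p\delta N$.

Suppose that $\sigma$ and $\sigma'$ differ in one pair of coordinates. Since $f_{\sigma'}\gtrsim\lambda\xi_i$,

$$
\chi^2(f_\sigma\|f_{\sigma'})\lesssim\theta^2\lambda H^d\le1/n .
$$

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives $\max_\sigma\mathbb EN\gtrsim M$. Since $N\le M$, we also have $\max_\sigma\mathbb EN^{1/p}\gtrsim M^{1/p}$. The claim follows. ∎

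**Lemma D.2.** *If $\theta\ge H^2$, then every $f_\sigma$ satisfies $\mathrm{PI}(C)$. If $\theta\ge H^2\log n$ and $\theta\lambda\ge1/n$, then every $f_\sigma$ satisfies $\mathrm{LSI}(C)$. Here $C$ depends only on $d$ and the log-Sobolev constant of $f_*$.*

*Proof.* By homogeneity, it suffices to bound the variance and entropy by constants for Lipschitz $F$ with $\int|\nabla F|^2f_\sigma\le1$.

*Filling the holes.* Let $c_i$ be the mean of $F$ on the annulus $\{H/4<|x-z_i|<H/2\}$. Set $\tilde F=F$ outside the holes. For unit vectors $y$ and $0\le t\le H/4$, set

$$
\tilde F(z_i+ty)=c_i+(8t/H-1)_+\big[F(z_i+(H/2-t)y)-c_i\big].
$$

The function $\tilde F$ is Lipschitz. Since $d\ge2$, each annulus is connected and has Poincaré constant $O(H^2)$. Therefore

$$
\int_{\rm hole}|\nabla\tilde F|^2\lesssim\int_{\rm annulus}\big(|\nabla F|^2+H^{-2}(F-c_i)^2\big)\lesssim\int_{\rm annulus}|\nabla F|^2 .
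$$

The annuli are disjoint and lie in $K$, outside the holes. By (13), $\int|\nabla\tilde F|^2f_*\lesssim1$.

The difference $G=F-\tilde F$ vanishes outside the holes. By (13) and Friedrichs' inequality on each hole,

$$
\int|\nabla G|^2dx\lesssim\frac1{\theta\lambda},\qquad\int G^2f_*\lesssim\frac{H^2}\theta . \tag{14}
$$

*Poincaré inequality.* With $c=\int\tilde Ff_*$,

$$
\operatorname{Var}_{f_\sigma}F\lesssim\int(\tilde F-c)^2f_*+\int G^2f_*\lesssim1+H^2/\theta\lesssim1 .
$$

*Log-Sobolev inequality.* Let $\Psi(t)=t^2\log(\mathrm e+t^2)$. The Poincaré and log-Sobolev inequalities for $f_*$ give $\int\Psi(\tilde F-c)f_*\lesssim1$.

By (14), $\int|\nabla G|^2dx\lesssim n$. Since $G$ is supported in a cube of side at most one, Sobolev's inequality gives $\int|G|^{2+2/d}dx\lesssim n^2$. Splitting at $|t|=n^{2d}$ shows that

$$
\Psi(t)\lesssim t^2\log n+n^{-2}|t|^{2+2/d}.
$$

Hence $\int\Psi(G)f_*\lesssim H^2\log n/\theta+1\lesssim1$.

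Since $\Psi(t+t')\lesssim\Psi(t)+\Psi(t')$ and $f_\sigma\lesssim f_*$, we conclude that $\int\Psi(F-c)f_\sigma\lesssim1$. By Rothaus' lemma,

$$
\operatorname{Ent}_{f_\sigma}(F^2)\le3\int\Psi(F-c)f_\sigma+1/\mathrm e\lesssim1 .\qquad∎
$$

### D.2 Proof of Theorem 5.3

On $\mathbb R^d$, let $f_*$ be the standard Gaussian density. On the cube, let $f_*(x)\propto\exp(-1/x_1)$, a product of a strongly log-concave density and uniform densities. Both are smooth, have finite Besov norm, and satisfy a log-Sobolev inequality.

Put $\ell=(\log n)^{-3}$ and consider the following three choices of parameters. In the first two rows, round $H$ down by a factor of at most two so that $\ell/H$ is an even integer.

| $H$ | $\theta$ | $\lambda$ | $\ell^dH^p\theta\lambda$, up to logarithms |
|---|---|---|---|
| $n^{-1/(d+s)}$ | $1$ | $H^s$ | $n^{-(p+s)/(d+s)}$ |
| $(n\log^2n)^{-1/(d+s+4)}$ | $H^2\log n$ | $H^s$ | $n^{-(p+s+2)/(d+s+4)}$ |
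| $\ell/2$ | $1$ | $1/n$ | $n^{-1}$ |

For large $n$, every row satisfies

$$
n\theta^2\lambda H^d\le1,\qquad H^2\log n\le\theta\le1,\qquad\theta\lambda\ge1/n,\qquad\lambda\le H^s,\qquad\log(1/\lambda)\asymp\log n .
$$

Centre $K$ at a point where $f_*=3\lambda/2$. In the Gaussian case this point has norm of order $\sqrt{\log n}$. On the cube it has $x_1\asymp1/\log n$, and we set its other coordinates to $1/2$. In both cases $K\subset\Omega$ and $|\nabla\log f_*|\lesssim\log^2n$ on $K$. Hence $\lambda\le f_*\le2\lambda$ on $K$. Direct differentiation also gives $|\partial^\alpha f_*|\lesssim\lambda\ell^{-|\alpha|}$ on $K$ for $|\alpha|\le k$.

The function $Zf_\sigma-f_*$ is supported in $K$, and its derivatives of order $i\le k$ are $O(\lambda H^{-i})$. Therefore

$$
\omega_k(Zf_\sigma-f_*,t)_r\lesssim\lambda\min\{1,(t/H)^k\},
$$

and its Besov norm is $O(\lambda H^{-s})=O(1)$. By (13), the mean of $f_\sigma$ is bounded.

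None of these constants depends on $L$ or $\kappa$. Together with Lemma D.2, this shows that $f_\sigma\in\mathcal B_{\rm LSI}$ once $L$ and $\kappa$ are large enough. Applying Lemma D.1 to each row proves the theorem. ∎

## E Error analysis without smoothness

**Proof of Theorem 6.1.** *Lower bound.* Take $f_*=1$, $K=[0,1]^d$ and $\lambda=\ell=1$. Let $\theta=H^2$, where $H\asymp n^{-1/(d+4)}$ is rounded down so that $1/H$ is even and $nH^{d+4}\le1$. Lemma D.2 gives $f_\sigma\in\mathcal P_\kappa$. Lemma D.1 with $p=2$ gives a risk of order at least $H^2$.

*Upper bound.* Choose $j$ with $\rho=\rho_j\asymp n^{-1/(d+4)}$, and put

$$
g=\sum_{Q\in\mathcal Q_j}\mu_n(Q)\,f(\cdot\mid Q),
$$

omitting cubes of zero mass. Lemma 2.1 with $w=f$, Cauchy–Schwarz and $\mathrm{PI}(\kappa)$ give

$$
W_2^2(f,g)\le\sqrt{\operatorname{Var}_f\varphi\cdot\chi^2(g\|f)}\le2W_2(f,g)\sqrt{\kappa\,\chi^2(g\|f)} .
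$$

Since $\mathbb E\chi^2(g\|f)\le\rho^{-d}/n$, we have $\mathbb EW_2^2(f,g)\lesssim\rho^{-d}/n\asymp\rho^4$.

For $d\le3$, the empirical measure of $N$ draws from any law on $[0,1]^d$ has expected $W_2^2$ error $O(N^{-1/2})$ (Fournier & Guillin, 2015, Theorem 1). Condition on the counts $N_Q=n\mu_n(Q)$ and apply this bound inside each cube. By convexity of $W_2^2$,

$$
\mathbb EW_2^2(g,\mu_n)\lesssim\rho^2\,\mathbb E\sum_Q\frac{\sqrt{N_Q}}n\le\rho^2\sqrt{\rho^{-d}/n}\asymp\rho^4 .
$$

The triangle inequality gives $\mathbb EW_2(\mu_n,f)\lesssim\rho^2\asymp n^{-2/(d+4)}$. ∎
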